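# The Price of Independent Modality Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

The DeepSuM framework of Gao, Huang, Li and Wang encodes each modality separately and requires the representations to be independent. Its target condition implies mutual independence, whereas its optimization problem imposes pairwise independence. We determine what each requirement costs when the $K$ modalities are copies of a latent vector $W\sim N(0,I_d)$ in independent Gaussian noise of level $\sigma$. The dimension $d$ is fixed, independence is exact, and the encoders are arbitrary and may be randomized.

Under mutual independence, the optimal mean squared error equals that of a single modality. For fixed $K\ge3$, independence of every $K-1$ representations costs nothing to first order as $\sigma\to0$. For fixed $r\ge2$, the optimal error under $r$-wise independence has order
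$$\sigma^2/K+\sigma^{2+d/\lfloor r/2\rfloor},$$
uniformly in $K\ge1$ and $\sigma\le1$. For $K\ge2$ and $\sigma\to0$, pairwise independence is free to first order if and only if $3\le K=o(\sigma^{-d})$.

## 1 Introduction

A basic reason to collect several modalities is that they measure a common signal with different errors. Combining them averages the errors out. Latent representation models give one theoretical account of the advantage of multimodal learning (Huang et al., 2021).

Representations are also often required to be free of redundancy. Building on the Gaussian sufficient representations of Huang et al. (2024), Gao et al. (2025) proposed DeepSuM, which learns one encoder per modality and makes the outputs independent. Independence appears there in two forms. Their condition (1) asks the concatenated representation to be standard Gaussian, so its blocks are mutually independent. Their optimization problem (3) asks for Gaussian blocks with vanishing pairwise distance covariances, which is pairwise independence.

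These aims compete, because the common signal is exactly what makes the modalities dependent. We therefore ask how many noisy modalities a family of independent representations can be worth, and whether it matters which form of independence is imposed.

The closest earlier work is in information theory and economics. He, Sandomirskiy and Tamuz (2021) study how informative mutually independent signals about a state can be. Their signals need not be computed from separate noisy observations, and they mention noisy observation of the state as a direction for future work. Bertschinger et al. (2014, Corollary 10) show that two variables that are both independent and conditionally independent have zero shared information. This implies the case of two modalities and finite alphabets of the inequality in our Theorem 1. The CEO problem (Berger et al., 1996) and distributed estimation (Duchi et al., 2014) also use separate encoders, but they constrain the number of bits sent.

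For noiseless variables on a space of $N$ points, the order $N^{1/\lfloor r/2\rfloor}$ for the size of an $r$-wise independent family is classical (Rao, 1947; Alon et al., 1986). That count does not apply here, since our sample space is continuous and arbitrarily many weakly informative representations are allowed. We know of no earlier risk bounds for separate encoders under pairwise or $r$-wise independence with more than $r$ modalities.

We obtain three conclusions in the Gaussian model with fixed latent dimension. First, mutually independent representations are worth exactly one modality, yet for fixed $K\ge3$ and vanishing noise, $(K-1)$-wise independent ones are worth all $K$. Second, for fixed $r\ge2$ and $\sigma\le1$, $r$-wise independent representations are worth $\min\{K,\sigma^{-d/\lfloor r/2\rfloor}\}$ modalities up to constants. This is our main result. Third, we find the exact range of $K$ in which pairwise independence is asymptotically free.

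Section 2 formulates the problem and describes the encoders. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Methodology

### 2.1 Notation

Unless stated otherwise, the modalities are
$$X^{(k)}=W+\sigma\epsilon_k,\qquad k=1,\dots,K,\tag{1}$$
where $W,\epsilon_1,\dots,\epsilon_K$ are independent $N(0,I_d)$ vectors. Let $\phi$ be the density of $W$, and write $\langle f\rangle=\mathbb Ef(W)$. The symbols $\mathbb E_w$ and $\mathbb P_w$ denote conditioning on $W=w$.

Put $Tf(w)=\mathbb Ef(w+\sigma\epsilon_1)$ and $e_\lambda(w)=e^{i\lambda\cdot w}$. Then
$$\langle e_\lambda\rangle=e^{-|\lambda|^2/2},\qquad Te_\lambda=e^{-\sigma^2|\lambda|^2/2}e_\lambda .$$
A trigonometric polynomial is a finite sum $f=\sum c_\lambda e_\lambda$ with real frequency vectors $\lambda$. The operator $T$ is invertible on these sums. The norm $\|f\|_A=\sum|c_\lambda|$ is submultiplicative and dominates the supremum norm.

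Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\|x\|_{\mathbb T}$ be the distance from $x$ to $2\pi\mathbb Z$. Densities on $\mathbb T^m$ are taken relative to the uniform law. We abbreviate
$$t=\lfloor r/2\rfloor,\qquad N=\sigma^{-d},\qquad \ell=\log(1/\sigma).$$
Positive constants $c,C$ may change from line to line. They depend only on $d$ and $r$ unless we say otherwise. A quantity is *negligible* if it is $O(\sigma^a)$ for every $a$.

### 2.2 Risk under an Independence Constraint

A representation of the $k$-th modality is $Z_k=g_k(X^{(k)},U_k)$, where $g_k$ is measurable with values in a standard Borel space. The seeds $U_k$ are uniform on $[0,1]$ and independent of each other and of the data.

**Definition 1.** The representations are *$r$-wise independent* if every subfamily of at most $r$ of them is independent. The optimal risk is
$$\mathcal R_r(K,\sigma)=\inf\ \mathbb E\,|h(Z_1,\dots,Z_K)-W|^2,$$
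where the infimum is over all $r$-wise independent representations and all measurable $h$.

Thus $r=2$ is pairwise independence and $r=K$ is mutual independence. The case $r=1$ is unconstrained, and
$$\mathcal R_1(K,\sigma)=\frac{d\sigma^2}{K+\sigma^2}.$$
The risk is nonincreasing in $K$, because an extra encoder can output pure noise. Section 3.3 treats deterministic encoders with Gaussian outputs, as used in DeepSuM.

### 2.3 Phase Encoders

Our constructions start from *phase encoders*
$$Z_k^0=\Omega_k^\top X^{(k)}+V_k \pmod{2\pi}.$$
Here $\Omega_k\in\mathbb R^{d\times m_k}$, and $V_k$ is an independent dither. Its density $\psi_k$ on $\mathbb T^{m_k}$ is an even trigonometric polynomial, with set of nonzero frequencies $\mathcal N_k\subset\mathbb Z^{m_k}$. Given $W=w$, the density of $Z_k^0$ is
$$\mathsf p_k^0(z\mid w)=1+\sum_{n\in\mathcal N_k}\hat\psi_k(n)\,e^{-\sigma^2|\Omega_kn|^2/2}\,e^{-in\cdot z}\,e_{\Omega_kn}(w).\tag{2}$$
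The dependence among any $r$ outputs is governed by the symmetric set
$$\Lambda=\Big\{\sum_{k\in S}\Omega_kn_k:\ 1\le|S|\le r,\ n_k\in\mathcal N_k\Big\}.\tag{3}$$

If $\Lambda$ is far from the origin, the outputs are nearly $r$-wise independent. They are not exactly so, because $\langle e_\lambda\rangle$ never vanishes. We therefore replace (2) by a nearby real trigonometric polynomial $\mathsf p_k(z\mid w)$ that integrates to one in $z$. If $T^{-1}\mathsf p_k\ge0$, with $T^{-1}$ acting on $w$, then drawing $Z_k$ from $(T^{-1}\mathsf p_k)(\cdot\mid X^{(k)})$ gives an encoder with conditional density $\mathsf p_k$.

Recovery from noisy residues is familiar from the robust Chinese remainder theorem (Xiao et al., 2013) and from grid codes (Sreenivasan and Fiete, 2011). Residues that are informative only in combination underlie the secret sharing scheme of Asmuth and Bloom (1983). The additional task here is to achieve exact independence and optimal accuracy together.

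## 3 Theoretical Properties

### 3.1 Mutual Independence and Its Weakest Relaxation

The first inequality needs no Gaussian assumption.

**Theorem 1.** *Let $W,X^{(1)},\dots,X^{(K)}$ take values in standard Borel spaces, with the $X^{(k)}$ conditionally i.i.d. given $W$. If the representations are mutually independent, then*
$$I(Z_1,\dots,Z_K;W)\le I(X^{(1)};W).$$
*In model (1), for every $K\ge1$ and $\sigma>0$,*
$$\mathcal R_K(K,\sigma)=\frac{d\sigma^2}{1+\sigma^2}.$$

Under mutual independence it is therefore optimal to keep one modality and discard the rest. Suppose that $K\ge2$ in model (1) and that the response is $W$ plus independent centered noise. Then no representation satisfies the target condition of DeepSuM, since a sufficient one would attain $\mathcal R_1$.

At low noise, this loss comes entirely from the constraint on all $K$ representations at once.

**Theorem 2.** *In model (1), fix $d$ and $r\ge2$. As $\sigma\to0$,*
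$$\mathcal R_r(K,\sigma)=(1+o(1))\,\frac{d\sigma^2}{K}$$
*uniformly over $r<K\le\log^5(1/\sigma)$. In particular, $\mathcal R_K(K,\sigma)/\mathcal R_{K-1}(K,\sigma)\to K$ for each fixed $K\ge3$.*

Nonlinearity is necessary for this gain. Linear representations are jointly Gaussian, so for them pairwise independence already implies mutual independence.

### 3.2 The Number of Useful Modalities

When $K$ is large, the weaker constraints become costly as well.

**Theorem 3.** *In model (1), fix $d$ and $r\ge2$. There are $c,C>0$ such that, for all $K\ge1$ and $0<\sigma\le1$,*
$$c\Big(\frac{\sigma^2}{K}+\sigma^{2+d/\lfloor r/2\rfloor}\Big)\le\mathcal R_r(K,\sigma)\le C\Big(\frac{\sigma^2}{K}+\sigma^{2+d/\lfloor r/2\rfloor}\Big).$$

At a fixed noise level, pairwise independent representations thus cannot recover $W$ consistently as $K\to\infty$. The table shows the order of the error that remains.

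| Constraint | Useful modalities | Error as $K\to\infty$ |
|---|---|---|
| none | unlimited | $0$ |
| $r=2,3$ | $\sigma^{-d}$ | $\sigma^{2+d}$ |
| $r=4,5$ | $\sigma^{-d/2}$ | $\sigma^{2+d/2}$ |
| mutual | $1$ | $\sigma^2$ |

For the pairwise constraint we can also locate the first loss in the leading constant.

**Theorem 4.** *In model (1), fix $d$, and let $\sigma_n\to0$ and $K_n\ge2$. Then*
$$\mathcal R_2(K_n,\sigma_n)/\mathcal R_1(K_n,\sigma_n)\to1$$
*if and only if $K_n\ge3$ for all large $n$ and $K_n\sigma_n^d\to0$.*

### 3.3 Linear Factor Models

Gao et al. (2025) simulate modalities that are noisy linear images of a Gaussian latent vector. Theorem 3 extends to such models when the loadings have full rank, and to the prediction of a response.

**Corollary 1.** *Let $X^{(k)}=A_kW+\sigma\epsilon_k$, with independent $W\sim N(0,I_d)$ and $\epsilon_k\sim N(0,I_{p_k})$. Assume that $p_k>d$ and that the $d$ singular values of each $A_k$ lie in $[a,b]\subset(0,\infty)$. Let the regression function $\mu:\mathbb R^d\to\mathbb R$ be nonconstant and $C^1$ with bounded gradient. Fix $r\ge2$, and consider deterministic, $r$-wise independent representations with $g_k(X^{(k)})\sim N(0,I_d)$.*

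*For $K\ge1$ and $0<\sigma\le a$, the infimum of $\mathbb E\{h(Z_1,\dots,Z_K)-\mu(W)\}^2$ has order $\sigma^2/K+\sigma^{2+d/\lfloor r/2\rfloor}$. The constants depend only on $d,r,a,b,\mu$.*

## 4 Conclusion and Discussion

The two independence requirements in DeepSuM lead to different statistical problems. In model (1), mutual independence removes the whole benefit of repeated measurement. For $K\ge3$ and low noise, pairwise independence preserves that benefit until $K$ reaches $\sigma^{-d}$. This is, up to constants, the number of cells of the latent space that one modality can resolve.

Our results concern population optima under exact independence. The encoders that attain the rates oscillate rapidly, and we do not claim that training with a finite distance covariance penalty finds them. We have not tracked how the constants depend on $d$ and $r$. For $r\ge3$, Theorem 3 gives the order of the risk for every $K$, but we have not determined the full range in which $\mathcal R_r/\mathcal R_1\to1$.

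## Appendix A. Proof of Theorem 1

Mutual information is the supremum over finite quantizations of the individual $Z_k$, and quantization preserves independence. So assume that each $Z_k$ takes finitely many values, all with positive probability. Put $L_k(z,w)=\mathbb P_w(Z_k=z)/\mathbb P(Z_k=z)$.

The $Z_k$ are independent both conditionally on $W$ and unconditionally. Hence
$$\mathbb E\prod_kL_k(z_k,W)=1\quad\text{for every }z=(z_1,\dots,z_K),\qquad I(Z;W)=\sum_k\mathbb E\log L_k(Z_k,W).$$
By the first identity, $Q(dw\mid z)=\prod_kL_k(z_k,w)\,\mathbb P(W\in dw)$ is a probability kernel.

Now apply all the encoders to the same modality, and set $Z_k'=g_k(X^{(1)},U_k)$. Each $(Z_k',W)$ has the law of $(Z_k,W)$. The relative entropy of the posterior of $W$ given $Z'$ with respect to $Q(\cdot\mid Z')$ is nonnegative. Together with data processing, this gives
$$I(X^{(1)};W)\ge I(Z';W)\ge\mathbb E\log\prod_kL_k(Z_k',W)=I(Z;W).$$

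In model (1), $I(X^{(1)};W)=\frac d2\log(1+\sigma^{-2})$. The Gaussian rate–distortion bound $\mathbb E|h(Z)-W|^2\ge d\,e^{-2I(Z;W)/d}$ gives the lower bound on the risk. Keeping only $X^{(1)}$ attains it. ∎

## Appendix B. Lower Bounds

For $v\in\mathbb R^d$, define
$$s_{k,v}(Z_k)=\mathbb E_v[\epsilon_{k1}\mid Z_k],\qquad j_k(v)=\mathbb E_vs_{k,v}^2\le1 .$$
Then $j_k(v)/\sigma^2$ is the Fisher information of $Z_k$ about the first coordinate at $v$. The conditional laws of $Z_k$ are mutually absolutely continuous, so $s_{k,v}$ is defined almost surely under all of them.

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let the density $\nu$ be $\phi$ or the square of a smooth compactly supported function. Let $\mu$ be $C^1$ with bounded gradient. Then every real-valued $h$ satisfies
$$\int\mathbb E_w\{h(Z)-\mu(w)\}^2\nu(w)\,dw\ge\frac{(\int\nu\,\partial_1\mu)^2}{\int(\partial_1\nu)^2/\nu+\sigma^{-2}\int\nu\sum_kj_k}.\tag{4}$$
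No smoothness of the encoders is needed. For bounded $h$ and $W\sim\nu$, integration by parts gives
$$\mathbb E\Big[\{h(Z)-\mu(W)\}\Big\{\partial_1\log\nu(W)+\sigma^{-1}\sum_k\epsilon_{k1}\Big\}\Big]=\int\nu\,\partial_1\mu .$$
Conditioning on $(Z,W)$ and applying Cauchy–Schwarz gives (4). Truncation handles general $h$.

We also use Theorem 1 of Gressman, Pierce, Roos and Yung (2022). If finitely many bounded real functions $H_k$ satisfy $\langle H_{k_1}\cdots H_{k_{2t}}\rangle=0$ whenever the indices are all distinct, then
$$\Big\langle\Big(\sum_kH_k\Big)^{2t}\Big\rangle\le C_t\Big\langle\Big(\sum_kH_k^2\Big)^t\Big\rangle.\tag{5}$$
We compare this moment bound with the height of a local peak, as in the size bounds for $\Lambda(p)$ sets of Rudin (1960).

**Lemma 1.** *Let $|f|\le b$, $H=Tf$ and $\sigma\le1$. For all $v\in\mathbb R^d$ and $0<\delta\le1$,*
$$|H(v)|+\sigma|\nabla H(v)|\le C\delta^{-1/(12t)}\Big(\frac{Ne^{|v|}}{\phi(v)}\langle H^{2t}\rangle\Big)^{1/(2t)}+C\delta b .$$

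*Proof.* Put $\tilde H(x)=H(v+\sigma x)$ and $m=12t(d+1)$. Differentiating the Gaussian kernel bounds the derivatives of $\tilde H$ of order $m+1$ by $Cb$. On the ball of radius $\rho\le1$, the function $\tilde H$ is therefore within $Cb\rho^{m+1}$ of its Taylor polynomial of degree $m$. Equivalence of norms on such polynomials gives
$$|\tilde H(0)|+\rho|\nabla\tilde H(0)|\le C\rho^{-d/(2t)}\|\tilde H\|_{L^{2t}(|x|\le1)}+Cb\rho^{m+1}.$$
Divide by $\rho$ and take $\rho=\delta^{1/m}$. Finally, use $\phi(v+\sigma x)\ge\phi(v)e^{-|v|-1/2}$ for $|x|\le1$. ∎

**Proposition 1.** *If the representations are $r$-wise independent, $r\ge2$ and $\sigma\le1$, then for every $R_0$,*
$$\sup_{|v|\le R_0}\sum_kj_k(v)\le C_{R_0}N^{1/t}.$$

*Proof.* Fix $|v_0|\le R_0$ and write $s_k=s_{k,v_0}$. Set
$$F_k=\tfrac12(\operatorname{sign}s_k-\mathbb E\operatorname{sign}s_k),\qquad H_k(w)=\mathbb E_wF_k .$$
Then $H_k=Tf_k$ for some $|f_k|\le1$. Since $\mathbb E_{v_0}s_k=0$,
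$$\sigma\,\partial_1H_k(v_0)=\mathbb E_{v_0}[F_k\epsilon_{k1}]=\tfrac12\mathbb E_{v_0}|s_k|.\tag{6}$$
For $|S|=2t$ we have $\langle\prod_{k\in S}H_k\rangle=\mathbb E\prod_{k\in S}F_k=0$. Thus (5) applies to arbitrary scalar multiples of the $H_k$.

If $H_k\equiv0$, then $j_k(v_0)=0$ by (6). Split the other indices into the classes
$$I_a=\{k:\ a/2<\langle H_k^2\rangle^{1/2}\le a\},\qquad a=1,\tfrac12,\tfrac14,\dots$$
Fix a nonempty class. Put $n=|I_a|$, $G=\sum_{I_a}H_k^2$ and $Q=\langle G^t\rangle$. Then
$$G\le n\le4a^{-2}Q^{1/t}.\tag{7}$$

*Step 1: the size of a class.* For $v\in\mathbb R^d$, let $H=\sum_{I_a}H_k(v)H_k$, so that $H(v)=G(v)$. The function $\sum_{I_a}H_k(v)^2H_k^2$ is at most $G(v)$ and has mean at most $a^2G(v)$. Hence (5) gives $\langle H^{2t}\rangle\le Ca^2G(v)^t$. Lemma 1, with $b=\sqrt{nG(v)}$, yields
$$G(v)^t\le C\delta^{-1/6}Na^2e^{|v|}/\phi(v)+C\delta^{2t}n^t .$$
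Integrate against $\phi$ over $|v|\le R$, and use (7) both inside and outside this ball:
$$Q\le C\delta^{-1/6}Na^2R^de^R+\{C\delta^{2t}+\mathbb P(|W|>R)\}(4/a^2)^tQ .$$
Take $\delta=ca$ and $R=C\sqrt{\log(2/a)}$ so that the last term is at most $Q/2$. Since $R^de^R\le Ca^{-5/6}$, we obtain
$$Q\le CNa,\qquad n\le CN^{1/t}a^{-2}.\tag{8}$$

*Step 2: first moments of the scores.* From here on, constants may depend on $R_0$. Apply Lemma 1 at $v_0$ to $H=\sum_{I_a}H_k$, with $b=n$ and $\delta=a^3$. By (5), (6) and (8),
$$\sum_{I_a}\mathbb E_{v_0}|s_k|\le Ca^{-1/(4t)}(NQ)^{1/(2t)}+Ca^3n\le CN^{1/t}a^{1/(4t)}.$$

*Step 3: second moments.* Let $\kappa=1/(16t+1)$. By Jensen's inequality, $\mathbb E_{v_0}|s_k|^{1+1/\kappa}\le\mathbb E|\epsilon_{k1}|^{1+1/\kappa}$. Hölder's inequality then gives $j_k(v_0)\le C(\mathbb E_{v_0}|s_k|)^{1-\kappa}$. Consequently,
$$\sum_{I_a}j_k(v_0)\le Cn^\kappa\Big(\sum_{I_a}\mathbb E_{v_0}|s_k|\Big)^{1-\kappa}\le CN^{1/t}a^{-2\kappa+(1-\kappa)/(4t)}=CN^{1/t}a^{2\kappa}.$$
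Summing over the dyadic values of $a$ proves the claim. ∎

**Proof of the lower bound in Theorem 3.** Apply (4) with $\mu(w)=w_1$ and a fixed $\nu$ supported in the unit ball. On that ball, $\nu\le C\phi$ and $\sum_kj_k\le C\min\{K,N^{1/t}\}$. The risk is therefore at least $c\sigma^2/\min\{K,N^{1/t}\}$. ∎

**Proof of necessity in Theorem 4.** Along a subsequence with $K=2$, the ratio tends to $2$ by Theorem 1. It remains to show that a risk of $(1+o(1))d\sigma^2/K$ forces $K\sigma^d\to0$.

Each coordinate has risk at least $\sigma^2/(K+\sigma^2)$, so the first has risk $(1+o(1))\sigma^2/K$. By (4) with $\nu=\phi$, we get $K^{-1}\sum_k\langle1-j_k\rangle\to0$. Hence there are points $v$ in the unit ball with
$$\varepsilon:=K^{-1}\sum_k\{1-j_k(v)\}\to0 .$$
Write $s_k=s_{k,v}$ and $\xi_k=(X^{(k)}_1-v_1)/\sigma$. Then $\mathbb E_v(s_k-\xi_k)^2=1-j_k(v)$.

Fix $m\ge2$. For each $k$, the events $\{|s_k-6i|<3\}$, $1\le i\le m$, are disjoint. So for some $i$, the count $S=\sum_k\mathbf 1\{|s_k-6i|<3\}$ has mean at most $K/m$. Pairwise independence gives $\operatorname{Var}S\le K/m$.

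Let $w$ be within distance $\sigma$ of $v+(6i\sigma,0,\dots,0)$. Then $\mathbb P_w(|\xi_k-6i|<5/2)\ge0.9$. Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
$$\mathbb P_w(|s_k-\xi_k|>1/2)\le C_m\,\mathbb P_v(|s_k-\xi_k|>1/2)^{1/2}\le2C_m\{1-j_k(v)\}^{1/2}.$$
Thus $\mathbb E_wS\ge K(0.9-2C_m\sqrt\varepsilon)\ge0.8K$ eventually. These points $w$ eventually satisfy $|w|\le2$, so
$$K/m\ge\operatorname{Var}\mathbb E[S\mid W]\ge c\sigma^d(0.3K)^2,$$
with $c$ independent of $m$. Hence $\limsup K\sigma^d\le C/m$ for every $m$. ∎

## Appendix C. Proof of Theorem 2

The lower bound is $\mathcal R_r\ge\mathcal R_1$. For the upper bound we may take $d=1$, because the coordinates can be encoded independently. Put $m=\min\{K-1,2r\}\ge r$ and
$$B=\lceil\sigma^{-2/(2m+1)}\rceil,\qquad D=B\lceil\ell\rceil,\qquad\omega_*=\frac{\ell^2}{B\sigma},\qquad\theta=\frac{3\ell^3}{B}.$$
Both $\sigma B^m$ and $(\sigma B^{m+1})^{-1}$ tend to zero as positive powers of $\sigma$.

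*Step 1: frequencies.* For small $\sigma$ there is $\omega\in[\omega_*,2\omega_*]^K$ with two properties.

(a) $|n\cdot\omega|\ge\ell^4$ for each nonzero $n\in\mathbb Z^K$ with $|n|_\infty\le2D$ and at most $m$ nonzero entries.

(b) If $|x|\le2\ell$ and $\|\omega_kx\|_{\mathbb T}\le2\theta$ for all $k$, then $|x|<\pi/(2\omega_*)$.

To see this, choose $\omega$ uniformly. A given $n$ violates (a) with probability at most $2\ell^4/(\omega_*|n|_\infty)$. Since $m\ge2$, the sum over $n$ is at most
$$CK^mD^{m-1}\ell^4/\omega_*\le\ell^{O(1)}\sigma B^m\to0.$$

For (b), take a net of $\{\pi/(2\omega_*)\le|x|\le2\ell\}$ with mesh $\theta/\omega_*$ and $O(1/\sigma)$ points. A violation produces a net point with $\|\omega_kx\|_{\mathbb T}\le4\theta$ for all $k$. At a fixed net point these events are independent, and each has probability at most $C\theta$. Using $m+1$ of them bounds the failure probability by $C\theta^{m+1}/\sigma\to0$.

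*Step 2: decoding.* Use phase encoders with frequencies $\omega_k$ and dither density
$$\psi(v)\propto\{\sin(Bv/2)/\sin(v/2)\}^{2\lceil\ell\rceil},\qquad v\in(-\pi,\pi].$$
This density has degree at most $D$. The ratio in braces is at least $B/2$ for $|v|\le1/B$, and its modulus is at most $\pi B/\ell$ for $|v|\ge\ell/B$. Hence, outside an event of negligible probability, $|W|\le\ell$, $|\epsilon_k|\le\ell$ and $|V_k|\le\ell/B$ for all $k$. Call this the good event. On it, $\|Z_k^0-\omega_kW\|_{\mathbb T}\le\theta$ for all $k$.

Let $v$ be the smallest point of $[-\ell,\ell]$ with $\|Z_k^0-\omega_kv\|_{\mathbb T}\le\theta$ for all $k$, or $0$ if there is none. With $[\cdot]$ denoting the representative in $(-\pi,\pi]$, set
$$\hat W=v+\frac1K\sum_k\frac{[Z_k^0-\omega_kv]}{\omega_k}.$$
On the good event, (b) gives $|\omega_k(v-W)|<\pi$, and hence $|\omega_k(v-W)|\le2\theta$. No wrapping occurs, so $\hat W=K^{-1}\sum_k(X^{(k)}+V_k/\omega_k)$. Since $|\hat W|\le\ell+1$ always, the risk is at most $(1+\ell^{-2})\sigma^2/K$ plus a negligible term.

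*Step 3: exact independence.* We construct trigonometric polynomials $f_{k,n}$, $|n|\le D$, with $f_{k,0}=1$ and $f_{k,-n}=\overline{f_{k,n}}$, such that
$$\Big\langle\prod_{k\in S}f_{k,n_k}\Big\rangle=0\qquad(1\le|S|\le r,\ n_k\ne0).\tag{9}$$
They will also satisfy
$$\|f_{k,n}-e_{n\omega_k}\|_A\le\delta_k:=(C'M)^ke^{-\ell^8/2},\qquad M=\{K(2D+1)\}^r,$$
for a large constant $C'$. Since $K\log(C'M)=O(\ell^6)$, we have $\delta_K\le e^{-\ell^8/3}$ for small $\sigma$.

Suppose that the functions with index below $k$ have been chosen. Let $\mathcal A$ consist of the $\alpha\in\{-D,\dots,D\}^{k-1}$ with at most $r-1$ nonzero entries, so $|\mathcal A|\le M$. Write $f_\alpha=\prod_{j<k}f_{j,\alpha_j}$ and $\alpha\cdot\omega=\sum_{j<k}\alpha_j\omega_j$. Then $\|f_\alpha-e_{\alpha\cdot\omega}\|_A\le C\delta_{k-1}$. For $n>0$ we seek
$$f_{k,n}=e_{n\omega_k}-\sum_{\alpha'\in\mathcal A}c_{\alpha'}e_{-\alpha'\cdot\omega}\quad\text{with}\quad\langle f_{k,n}f_\alpha\rangle=0\ \text{ for all }\alpha\in\mathcal A .$$

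A difference $\alpha-\alpha'$ has at most $\min\{K-1,2r-2\}\le m$ nonzero entries. By (a), the matrix $\langle f_\alpha e_{-\alpha'\cdot\omega}\rangle$ of this linear system is therefore entrywise within $C\delta_{k-1}$ of the identity. Also by (a), the right sides $\langle e_{n\omega_k}f_\alpha\rangle$ have modulus at most $C\delta_{k-1}$. Since $CM\delta_{k-1}\le1/2$, there is a solution with $\sum|c_{\alpha'}|\le2CM\delta_{k-1}\le\delta_k$. This completes the induction.

Let $\eta=\sigma^3$. Define $\mathsf p_k$ by replacing $e_{n\omega_k}$ in (2) with $(1-\eta)f_{k,n}$. It is real and integrates to one in $z$, and
$$\mathsf p_k=\eta+(1-\eta)\mathsf p_k^0+E_k,\qquad\|E_k(z\mid\cdot)\|_A\le2D\delta_K .$$
The frequencies of $E_k$ are at most $2rD\omega_*=O(\ell^3/\sigma)$ in modulus. Thus $|T^{-1}E_k|\le2D\delta_Ke^{O(\ell^6)}\le\eta$. Since $T^{-1}\mathsf p_k^0\ge0$, we get $T^{-1}\mathsf p_k\ge0$, so $\mathsf p_k$ comes from an encoder.

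By (9), any $r$ of the outputs are independent and uniform. Given $W$, the joint law of all outputs has changed by at most $2K\eta$ in total variation. The risk of the same decoder increases by at most $CK\eta\ell^2=o(\sigma^2/K)$. ∎

## Appendix D. The Upper Bound in Theorem 3

Near the saturation point there are too many constraints to correct one encoder at a time. Instead, we multiply all the nonconstant terms in (2) by one common function.

**Lemma 2.** *Given $M,\Gamma\ge1$ and $0<\eta\le1/4$, there is $L_0=L_0(d,r,M,\Gamma,\eta)\ge1$ with the following property. Let $\sigma\le1$, and consider finitely many phase encoders with $|\mathcal N_k|\le M$. Suppose that the set (3) satisfies $0<|\lambda|\le\Gamma/\sigma$ for all $\lambda\in\Lambda$, and that distinct points of $\Lambda\cup\{0\}$ are at least $L_0$ apart.*

*Then there are $r$-wise independent, uniformly distributed representations with conditional densities*
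$$\mathsf p_k(z\mid w)=1+u(w)\{\mathsf p_k^0(z\mid w)-1\},$$
*where $1-2\eta\le u\le1$ and $|\nabla u|\le(\Gamma+r)/\sigma$.*

*Proof.* Put $\tau=\eta e^{-(2\Gamma+r)^2/2}/(2M)$ and $u_0(w)=1+\tau\cos w_1$. In this proof, constants may depend on $\tau$, but not on $\Lambda$, $\sigma$ or $L_0$.

The functions $su_0^{s-1}$, $1\le s\le r$, are linearly independent. Let $b_1,\dots,b_r$ be the dual basis in their real span, so that $\langle su_0^{s-1}b_j\rangle=\mathbf 1\{s=j\}$. Consider arrays $\mathbf c=(c_{j,\lambda})$, indexed by $j\le r$ and $\lambda\in\Lambda$, with $c_{j,-\lambda}=\overline{c_{j,\lambda}}$. Give them the norm $\|\mathbf c\|=\sum|c_{j,\lambda}|$, and define
$$v_{\mathbf c}=\sum_{j,\lambda}c_{j,\lambda}b_je_{-\lambda},\qquad\Phi(\mathbf c)_{s,\lambda}=\langle(u_0+v_{\mathbf c})^se_\lambda\rangle .$$
The function $v_{\mathbf c}$ is real, so $\Phi$ maps this space of arrays to itself. Also $\|v_{\mathbf c}\|_A\le C\|\mathbf c\|$.

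Summing the Gaussian characteristic function over a separated set gives
$$\sum_{\lambda\in\Lambda}|\langle fe_\lambda\rangle|\le C\|f\|_A\tag{10}$$
for every trigonometric polynomial $f$. If the frequencies of $f$ have length at most $2r$ and $\lambda'\in\Lambda\cup\{0\}$, it also gives
$$\sum_{\lambda\in\Lambda\setminus\{\lambda'\}}|\langle fe_{\lambda-\lambda'}\rangle|\le C\varepsilon\|f\|_A,\qquad\varepsilon=e^{-L_0^2/8}.\tag{11}$$

Expand $\Phi$ in powers of $v_{\mathbf c}$. By (11), the constant term has norm at most $C\varepsilon$. By duality and (11), the linear term is within $C\varepsilon$ of the identity in operator norm. By (10), the remaining terms have Lipschitz constant at most $C\rho$ on the ball $\|\mathbf c\|\le\rho\le1$.

Choose $\rho$ small and then $L_0$ large. The map $\mathbf c\mapsto\mathbf c-\Phi(\mathbf c)$ is then a contraction of this ball into itself, and $\|v_{\mathbf c}\|_A\le\tau$ on the ball. At its fixed point, $u=(1-\eta)(u_0+v_{\mathbf c})$ satisfies
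$$\langle u^se_\lambda\rangle=0\qquad(1\le s\le r,\ \lambda\in\Lambda).\tag{12}$$

The function $u-(1-\eta)$ has $A$-norm at most $2\tau\le\eta$, and its frequencies have length at most $\Gamma/\sigma+r$. This proves the bounds on $u$. It also gives
$$T^{-1}\mathsf p_k\ge\eta+(1-\eta)T^{-1}\mathsf p_k^0-2\tau Me^{(2\Gamma+r)^2/2}\ge0,$$
so $\mathsf p_k$ comes from an encoder. For $|S|\le r$, expanding the product and using (12) shows that the joint density $\langle\prod_{k\in S}\mathsf p_k(z_k\mid\cdot)\rangle$ equals one. ∎

We will use frequencies in $L(\mathbb Z^d+\sqrt2\{0,1\}^d)$. Recall that
$$\operatorname{dist}(j\sqrt2,\mathbb Z)\ge\frac1{4|j|}\qquad(j\in\mathbb Z\setminus\{0\}).\tag{13}$$
Hence distinct signed sums of at most $r$ such frequencies are at least $L/(8r)$ apart. The next lemma uses the classical power-sum construction of $B_t$ sets, in the tradition of Bose and Chowla (1962).

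**Lemma 3.** *Fix $L\ge1$. There is $c_L>0$ such that, for all small $\sigma$ and $\ell^4\le K\le c_LN^{1/t}$, some set $\mathcal F\subset L(\mathbb Z^d+\sqrt2\{0,1\}^d)$ has the following properties.*

*(i) $|\mathcal F|\le K$, and $|\omega|\le4\sqrt d/\sigma$ for all $\omega\in\mathcal F$.*

*(ii) No signed sum of between one and $r$ distinct elements of $\mathcal F$ vanishes.*

*(iii) For $|x|\le2\ell$,*
$$\Psi(x):=\sum_{\omega\in\mathcal F}\{1-\cos(\omega\cdot x)\}\ge c_LK\min\{|x|^2/\sigma^2,\ \ell^{-2}\}.$$

*Proof.* Constants may depend on $L$. By Bertrand's postulate, choose a prime $p>t$ such that $P=(rp)^t$ satisfies $c/\sigma\le LP\le1/\sigma$. Then $q=p^d$ has order $N^{1/t}$, and we may assume $K\le q$. Fix a basis of $\mathbb F_q$ over $\mathbb F_p$, and let $\iota(a)\in\{0,\dots,p-1\}^d$ list the coordinates of $a$. Define
$$n(a)=(P,0,\dots,0)+\sum_{j=1}^t(rp)^{j-1}\iota(a^j).$$
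Keep each $a\in\mathbb F_q$ independently with probability $K/(2q)$. For each kept $a$, put $L\{n(a)+\sqrt2\zeta_a\}$ into $\mathcal F$, where the $\zeta_a$ are independent and uniform on $\{0,1\}^d$. By Markov's inequality, (i) holds with probability at least $1/2$.

For (ii), irrationality of $\sqrt2$ turns a vanishing signed sum into an identity $\sum_{a\in S}n(a)=\sum_{a\in S'}n(a)$, with $S,S'$ disjoint and $|S|+|S'|\le r$. There are no carries in base $rp$. The top digit gives $|S|=|S'|\le t$. The other digits show that $S$ and $S'$ have the same first $t$ power sums. Since $p>t$, Newton's identities give $S=S'$, so both sets are empty.

For (iii), put $y=Lx$. Averaging over the random construction gives
$$\mathbb E\Psi(x)\ge\frac K2\Big(1-|\chi(y)|\prod_{b=1}^d|\cos(y_b/\sqrt2)|\Big),\qquad\chi(y)=\frac1q\sum_ae^{in(a)\cdot y}.$$

We use Weil's bound (Lidl and Niederreiter, 1997, Theorem 5.38). It says that a nontrivial additive character of $\mathbb F_q$, evaluated on a polynomial of degree $j$ with $1\le j<p$, has average of modulus at most $(j-1)q^{-1/2}$. The Fourier coefficients on $\mathbb F_p$ of $z\mapsto e^{i\vartheta z}$, $0\le z<p$, have absolute sum $O(\log p)$, uniformly in $\vartheta$. Expand each of the $dt$ digit factors of $e^{in(a)\cdot y}$ in this way, and apply Weil's bound to all terms except the constant one. This gives
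$$|\chi(y)|\le\prod_{b=1}^d\prod_{j=1}^t\Big|\frac1p\sum_{z=0}^{p-1}e^{iz(rp)^{j-1}y_b}\Big|+\frac{C(\log p)^{dt}}{\sqrt q}.$$

Let $\mathcal X=\{x:|x|\le2\ell,\ |Lx|_\infty\ge1/P\}$. There are two cases for $x\in\mathcal X$.

- Suppose $\|y_b\|_{\mathbb T}\ge1/P$ for some $b$. Then $\|(rp)^{j-1}y_b\|_{\mathbb T}\ge1/(rp)$ for some $j\le t$. Otherwise each multiplication by $rp$ would multiply this distance by $rp$, forcing $\|y_b\|_{\mathbb T}<1/P$. The corresponding geometric sum has normalized modulus at most $1-c$. Hence $\mathbb E\Psi(x)\ge cK$ for small $\sigma$.
- Otherwise some $y_b$ is within $1/P$ of $2\pi j$, where $0<|j|\le L\ell$. By (13), $|\cos(y_b/\sqrt2)|\le1-c\ell^{-2}$. Hence $\mathbb E\Psi(x)\ge cK\ell^{-2}$.

The variable $\Psi(x)$ is a sum of independent terms in $[0,2]$. On $\mathcal X$, Chernoff's bound therefore gives $\mathbb P\{\Psi(x)<\mathbb E\Psi(x)/2\}\le e^{-c\ell^2}$. Take a union bound over a net of $\mathcal X$ with mesh $\sigma^2$ and $\sigma^{-O(1)}$ points. Under (i), both $\Psi$ and $\mathbb E\Psi$ are $CK/\sigma$-Lipschitz. So some realization satisfies (i) and has $\Psi\ge\mathbb E\Psi/4$ throughout $\mathcal X$.

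Finally, let $0<|y|_\infty<1/P$, and put $m=\lceil1/(P|y|_\infty)\rceil$. Then $1/P\le|my|_\infty\le2/P$, so $mx$ falls under the first case. Since $1-\cos m\vartheta\le m^2(1-\cos\vartheta)$, we get $\Psi(x)\ge\Psi(mx)/m^2\ge cK|x|^2/\sigma^2$. ∎

**Lemma 4.** *Let $\mathcal F$ be as in Lemma 3. Suppose that, given $W=w$, the phases $Z_\omega$, $\omega\in\mathcal F$, are independent and satisfy*
$$\mathbb E_we^{iZ_\omega}=\beta_\omega(w)e^{i\omega\cdot w},\qquad\tfrac14e^{-8d}\le\beta_\omega(w)\le1 .$$
*Then some estimator based on these phases satisfies $\mathbb E|\tilde W-W|^4\le C_L\sigma^4/K^2$.*

*Proof.* Constants may depend on $L$. Put $\rho=\sigma/\sqrt K$. Let $\tilde W$ maximize $S(v)=\sum_\omega\cos(Z_\omega-\omega\cdot v)$ over the grid $\mathcal G=\{v\in\rho\mathbb Z^d:|v|\le\ell\}$.

Fix $|w|\le\ell$, and choose $v_0\in\mathcal G$ within $\sqrt d\rho$ of $w$. Then $\Psi(v_0-w)\le C$, so
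$$\mathbb E_w\{S(v_0)-S(v)\}\ge c\Psi(v-w)-C .$$
The summands of $S(v_0)-S(v)$ are bounded in modulus by $|e_\omega(v)-e_\omega(v_0)|$. The squares of these bounds sum to $2\Psi(v-v_0)\le4\Psi(v-w)+C$. Hoeffding's inequality and Lemma 3(iii) give
$$\mathbb P_w(\tilde W=v)\le Ce^{-c\Psi(v-w)}\le Ce^{-c|v-w|^2/\rho^2}+Ce^{-c\ell^2}.$$
Multiply by $|v-w|^4$ and sum over the $\sigma^{-O(1)}$ grid points. The result is at most $C\rho^4$. The event $|W|>\ell$ contributes a negligible amount. ∎

**Proof of the upper bound in Theorem 3.** Since $\mathcal R_r\le d$, we may assume that $\sigma$ is small. For $K\le r$, keep one modality. For $r<K\le\ell^5$, use Theorem 2.

For larger $K$, take $M=2$, $\Gamma=4r\sqrt d$ and $\eta=1/4$ in Lemma 2, and put $L=8rL_0$. If $K\le c_LN^{1/t}$, assign one modality to each frequency from Lemma 3, with dither density $1+\cos v$. The remaining encoders output noise.

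By (13) and Lemma 3(i)–(ii), Lemma 2 applies. It gives $r$-wise independent phases with $\beta_\omega(w)=\frac12u(w)e^{-\sigma^2|\omega|^2/2}$. By Lemma 4, the risk is at most $C\sigma^2/K$. The case $K>c_LN^{1/t}$ follows by monotonicity in $K$. ∎

## Appendix E. Sufficiency in Theorem 4

By Theorem 2, we may assume $\ell^5<K=o(N)$. Fix a small $\gamma>0$. We reserve $\lfloor\gamma K\rfloor$ modalities for a preliminary estimate and use the other $K'$ for a one-step correction. Constants $C_\gamma$ may depend on $\gamma$.

*Step 1: encoders.* The reserved modalities use the frequencies $\mathcal F$ of Lemma 3, applied with $r=2$ and $\lfloor\gamma K\rfloor$ in place of $K$, and the dither density $1+\cos v$.

The others use $d$-dimensional phases. Their dither density is a product of Fejér kernels, of a fixed degree large enough that each coordinate has second moment at most $\gamma^3$. Let $\mathcal N$ be its set of nonzero frequencies. The matrices $\Omega_k$ will be taken from
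$$\mathcal M=\{\Omega\in L\mathbb Z^{d\times d}:\text{ all entries of }\Omega-(\gamma/\sigma)I_d\text{ have modulus at most }\gamma^2/(d\sigma)\}.$$
The parameters $M$ and $\Gamma$ of Lemma 2 can be chosen in terms of $\gamma$ and $d$ alone. Take $\eta=\gamma^3$ and $L=16L_0$.

Choose the $\Omega_k$ successively, so that $\Omega_k\mathcal N$ avoids $0$, $\pm\mathcal F$ and all earlier sets $\Omega_j\mathcal N$. To see that this is possible, let $\Omega$ be uniform on $\mathcal M$. For $n\ne0$ and any $\lambda$, conditioning on all columns except one with a nonzero coefficient gives $\mathbb P(\Omega n=\lambda)\le C_\gamma\sigma^d$. The probability of a forbidden choice is therefore at most $C_\gamma K\sigma^d\to0$.

Now $0\notin\Lambda$, and (13) gives the required separation. Lemma 2 makes the whole family pairwise independent. By Lemma 4, the reserved modalities give an estimate $\tilde W$ whose error $\Delta=W-\tilde W$ satisfies $\mathbb E|\Delta|^4\le C_\gamma\sigma^4/K^2$.

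*Step 2: correction.* For an unreserved modality, let $\omega_{kj}$ be the $j$-th column of $\Omega_k$, and put $\beta_{kj}=e^{-\sigma^2|\omega_{kj}|^2/2}\,\mathbb E\cos V_{kj}=1-O(\gamma^2)$. Define
$$\xi_{kj}=\frac{\sin(Z_{kj}-\omega_{kj}\cdot\tilde W)}{\beta_{kj}\,u(\tilde W)},\qquad\hat W=\tilde W+\frac1{K'}\sum_k(\Omega_k^\top)^{-1}\xi_k .$$
Given $(W,\tilde W)$, these $Z_k$ are independent. Each has the law of $Z_k^0$ with probability $u(W)$ and is uniform otherwise. The bounds on $u$, together with $|\sin x-x|\le x^2$ and $\sin^2x\le x^2$, give
$$\mathbb E[\xi_{kj}\mid W,\tilde W]=\frac{u(W)}{u(\tilde W)}\sin(\omega_{kj}\cdot\Delta)=\omega_{kj}\cdot\Delta+O_\gamma(|\Delta|^2/\sigma^2),$$
$$\mathbb E[\xi_{kj}^2\mid W,\tilde W]\le\frac{(\omega_{kj}\cdot\Delta)^2+\sigma^2|\omega_{kj}|^2+\gamma^3+2\eta}{\beta_{kj}^2\,u(\tilde W)^2}\le(1+C\gamma)\gamma^2\Big(1+\frac{|\Delta|^2}{\sigma^2}\Big).$$
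The operator norm of $\Omega_k^{-1}$ is at most $(1+2\gamma)\sigma/\gamma$. Adding the conditional variance and squared bias, we obtain
$$\mathbb E|\hat W-W|^2\le(1+C\gamma)\frac{d(\sigma^2+\mathbb E|\Delta|^2)}{K'}+C_\gamma\frac{\mathbb E|\Delta|^4}{\sigma^2}\le(1+C\gamma+o(1))\frac{d\sigma^2}{K}.$$
Since $\gamma$ is arbitrary, the proof is complete. ∎

## Appendix F. Proof of Corollary 1

Each modality can be simulated from a modality of model (1) with noise level $\sigma/b\le1$. One multiplies by $A_k$ and adds Gaussian noise with covariance $\sigma^2(I-A_kA_k^\top/b^2)$. So it suffices to prove the lower bound in that model. After relabeling coordinates, $\partial_1\mu$ is nonzero with constant sign on some ball. Apply (4) with $\nu$ supported in that ball, and use Proposition 1 and $j_k\le1$.

For the upper bound, the least squares estimate $(A_k^\top A_k)^{-1}A_k^\top X^{(k)}$ equals $W$ plus Gaussian noise with covariance at most $(\sigma/a)^2I_d$. Its residual is independent of this estimate and of $W$, and is nondegenerate because $p_k>d$. A measurable function of the residual supplies both the seed $U_k$ and the extra noise needed to reach model (1) with level $\sigma/a\le1$. The encoders of Theorem 3 can therefore be made deterministic.

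Their outputs are Gaussian, or uniform on a torus of dimension at most $d$. Rescaling or a quantile transform, followed by padding with independent noise from the residual, makes each output $N(0,I_d)$ without losing information or independence. Finally, predict with $\mu(\hat W)$ and use the Lipschitz bound on $\mu$. ∎
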